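# The Limits of Double Resilience When the Confounder Is Measured

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that either an experiment is externally valid or a companion observational study is unconfounded, but we do not know which. Parikh et al. (2023) showed that a hidden confounder then rules out consistent estimation. We determine how much of this obstruction remains when the confounder is recorded. We assume bounded outcomes, overlap, and at most $\sqrt n$ baseline strata, which the confounder divides into $k$ cells. When the two assumptions are stated in potential outcomes, knowing that one holds does not improve the minimax rate for the average treatment effect, which remains $n^{-1/2}+\min\{1,k/(n\log n)\}$. When they are stated as missing arrows in the causal diagram, the exact rate is $n^{-1/2}+\min\{1,k^{1/2}(k\wedge n)^{1/4}/n\}$. Uniform consistency is then possible if and only if $k=o(n^{3/2})$. With $o(\sqrt n)$ strata, uniformly efficient estimation is possible if and only if $k=o(n^{2/3})$. In the same graphical model, with a fixed number of strata and an arbitrarily distributed confounder in $[0,1]^d$, root-$n$ estimation is possible exactly when the outcome regression has Hölder smoothness at least $d/3$.

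**Keywords:** Data Fusion, Double Resilience, External Validity, Minimax Lower Bounds, Distribution Testing

## 1. Introduction

An analyst who holds both a randomized trial and an observational study has two routes to the population average treatment effect. The trial can be generalized if its participants resemble everyone else with the same baseline covariates. The observational study can be used if treatment in it is ignorable given those covariates. Parikh et al. (2023) label these assumptions A3 and A4, and call an estimator *doubly resilient* if it is valid whenever at least one holds. They prove that no such estimator exists, because the data cannot reveal whether a hidden confounder $U$ acts on trial participation or on treatment choice.

The natural remedy is to measure $U$. Sometimes this is easy: if $U$ is an attribute of a school, a physician or a neighborhood, one can record the group to which each unit belongs. The effect is then identified. However, $U$ may take so many values that adjusting for it is inaccurate or inconsistent. An analyst who knew which assumption holds could ignore $U$ and attain the root-$n$ rate. What can an analyst attain who knows only that one of them holds?

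In this paper we answer this question up to constant factors. The answer depends on how the assumptions are formulated. Parikh et al. state A3 and A4 in terms of potential outcomes, and illustrate them with diagrams in which one arrow out of $U$ is deleted. We call the diagram versions G3 and G4. The two versions justify the same adjustment formulas, but their minimax rates differ by a power of $n$ once we do not know which assumption is true.

The table gives the rates for bounded outcomes under overlap, with at most $\sqrt n$ baseline strata and $k$ cells formed by the strata and $U$. Rates are capped at one.

| What is known | Minimax root mean squared error | Root-$n$ if and only if | Uniformly consistent if and only if |
|---|---|---|---|
| Which of A3, A4 holds | $n^{-1/2}$ | always | always |
| "G3 or G4", or only "G3 or A4" | $n^{-1/2}+k^{1/2}(k\wedge n)^{1/4}/n$ | $k=O(n^{2/3})$ | $k=o(n^{3/2})$ |
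| "A3 or A4" | $n^{-1/2}+k/(n\log n)$ | $k=O(\sqrt n\log n)$ | $k=o(n\log n)$ |
| Neither is assumed | $n^{-1/2}+k/(n\log n)$ | $k=O(\sqrt n\log n)$ | $k=o(n\log n)$ |

The middle two rows are our main results. The third row extends the impossibility theorem: even with the confounder in hand, the information "A3 or A4" improves the risk by at most a constant factor. The second row shows exactly how far the graphical formulation overcomes this obstruction. We prove every bound in the table except the upper bound $k/(n\log n)$, which is due to Tan and Syrgkanis (2026).

Section 2 reviews related work, and Section 3 gives notation and assumptions. Section 4 treats the potential outcome formulation. Section 5 treats the graphical formulation and constructs an optimal estimator. Section 6 covers continuous confounders, and Section 7 concludes. Proofs are in Appendix A.

## 2. Literature Review

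Our work draws on three areas: (i) combining experimental and observational studies, (ii) adjustment for many covariates, and (iii) distribution testing.

**Combining Experimental and Observational Studies.** Most adaptive methods trust the trial and ask how much to borrow from a possibly biased study. Chen, Zhang and Ye (2021) give minimax rates for that problem. Parikh et al. (2023) allow either source to fail, and their falsification test detects a failure without locating it. Xu et al. (2026) relate the two kinds of failure through sensitivity parameters. Ghosh and Rothenhäusler (2025) study the related problem of inference when it is unclear which of several adjustment sets is valid. To our knowledge, minimax rates over the union of the two assumptions with a recorded confounder have not been obtained before.

**Adjustment for Many Covariates.** Robins and Ritov (1997) showed that knowing the assignment mechanism is decisive when covariates are too rich to adjust for. For a covariate with $k$ levels, Zeng et al. (2024) proved the lower bound $n^{-1/2}+k/(n\log n)$ for $k\lesssim n\log n$, and Tan and Syrgkanis (2026) matched it. These are the closest estimation results. Like Zeng et al., we use moment matching (see Wu and Yang, 2016) to prove Theorem 1. The added difficulty is that one family of laws must satisfy A3 exactly and the other A4 exactly. For continuous covariates with no smoothness in the propensity score, the familiar smoothness threshold for root-$n$ inference is $d/2$ (Robins et al., 2009; Armstrong and Kolesár, 2021).

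**Distribution Testing.** Checking G3 is a two-sample problem. Two distributions on $k$ points can be distinguished at total variation distance of order $k^{1/4}n^{-1/2}+k^{1/2}n^{-3/4}$, and no smaller (Batu et al., 2013; Valiant, 2011; Chan et al., 2014). Gerber and Polyanskiy (2024) study the related task of deciding which of two samples matches a third. We borrow two devices from this literature: hiding rare cells among more frequent ones (Batu et al., 2013; Valiant, 2011), and using a pilot sample to discount frequent cells (Diakonikolas and Kane, 2016). The exponent $3/(2d)$ of Section 6 appears in two-sample testing for earth mover's distance (Do Ba et al., 2011).

For $k\ge n$, our rate agrees with the testing rate. For $\sqrt n\log n\ll k\ll n$, it is faster than both the testing rate and the adjustment rate. At $k=n^{2/3}$, for example, both of those are $n^{-1/3}$ up to a logarithm, while ours is $n^{-1/2}$.

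## 3. Preliminaries

### 3.1 Notation

We observe $n$ independent copies of $(X,U,S,T,Y)$. Here $X$ is a baseline covariate, $U$ is the confounder, $S=1$ indicates the trial, and $T\in\{0,1\}$ is the treatment. The outcome is $Y=Y(T)$. We write $V=(X,U)$ and call its values *cells*. The estimand is
$$\tau=\nu(1)-\nu(0),\qquad \nu(t)=\mathbb E[Y(t)].$$
For $v=(x,u)$, define
$$
\begin{aligned}
\mu(v,t)&=\mathbb E[Y\mid V=v,T=t], & \pi(v,t)&=\Pr(T=t\mid V=v),\\
p(v)&=\Pr(S=1\mid V=v), & e(v,t,s)&=\Pr(T=t\mid V=v,S=s),\\
\bar p(x)&=\Pr(S=1\mid X=x), & \delta(v)&=p(v)-\bar p(x).
\end{aligned}
$$
For discrete $V$, let $f_v=\Pr(V=v)$. All of these functions are unknown. We write $\mathbb P_n$ for the sample average, $\mathbb P_I$ for the average over a set $I$ of units, and $a\wedge b=\min(a,b)$.

### 3.2 Assumptions

We maintain three assumptions throughout.

**B1 (Boundedness and Overlap)** $|Y(t)|\le1$, and $p(v)$ and $e(v,t,s)$ lie in $[\eta,1-\eta]$ for a known $\eta\in(0,1/4]$.

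**B2 (Randomization)** $T\perp U\mid X,S=1$.

**B3 (No Further Confounder)** $(Y(0),Y(1))\perp(S,T)\mid X,U$.

The assumptions in doubt are the following.

**A3 (External Validity)** $(Y(0),Y(1))\perp S\mid X$.

**A4 (Conditional Ignorability)** $(Y(0),Y(1))\perp T\mid X,S=0$.

**G3 (No Arrow from $U$ to $S$)** $S\perp U\mid X$. Equivalently, $\delta(V)=0$ almost surely.

**G4 (No Arrow from $U$ to $T$)** $T\perp U\mid X,S=0$.

For a statement $\mathsf H$, let $\mathcal M_{m,k}(\mathsf H)$ be the set of laws satisfying B1–B3 and $\mathsf H$ under which $X$ takes at most $m$ values and $V$ takes at most $k$ values. We omit $\mathsf H$ when nothing further is assumed. The minimax risk over a model $\mathcal M$ is
$$R_n(\mathcal M)=\inf_{\hat\tau}\sup_{P\in\mathcal M}\{\mathbb E_P(\hat\tau-\tau)^2\}^{1/2}.$$
We always take $1\le m\le\sqrt n$, and $n$ larger than a constant. Constants, including those implicit in $\lesssim$ and $\asymp$, depend only on $\eta$ unless stated otherwise.

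**Discussion of Assumptions.** B2 and B3 imply the internal validity and sampling ignorability assumptions (A2 and A5) of Parikh et al. G3 and G4 correspond to panels (b) and (c) of their Figure 1. Under B3, G3 implies A3 and G4 implies A4. The converses fail because the effects of $U$ can cancel.

Parikh et al. state A3 and A4 for conditional means in their main text and as independence statements in their appendix. Our results hold for both forms, since our upper bounds use only the former and our hard instances satisfy the latter.

The condition $m\le\sqrt n$ plays the role of their nuisance rate condition A6. It makes adjustment for $X$ alone possible at rate $n^{-1/2}$ (Lemma 1), which gives the first row of the table. Our lower bounds do not exploit $X$. In the hard instances, $X$ is constant, outcomes are binary, and $(S,T)$ is exactly uniform on $\{0,1\}^2$. The propensities given $X$ are therefore known, and A6 holds trivially.

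## 4. Impossibility of Gains from "A3 or A4"

We first take the two assumptions as Parikh et al. state them.

**Theorem 1 ("A3 or A4" Does Not Improve the Rate).** For every $k\ge1$,
$$R_n\big(\mathcal M_{m,k}(\text{A3 or A4})\big)\asymp R_n(\mathcal M_{m,k})\asymp\frac1{\sqrt n}+\min\Big\{1,\frac{k}{n\log n}\Big\}.$$

Under "A3 or A4", the analyst has two estimates, one of which is root-$n$ accurate, so only a binary choice remains. The theorem says that making this choice is as hard as estimating $\tau$ with neither assumption.

The proof builds two worlds with the same visible disagreement between the trial and the observational study. Many rare cells carry an additional bias whose sign cannot be learned. With one sign, A3 holds exactly. With the other, A4 holds exactly.

## 5. Double Resilience under a Graphical Assumption

The laws used for Theorem 1 rely on cancellation. Excluding it for trial participation alone already changes the rate.

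**Theorem 2 (The Exact Price of Double Resilience).** Let $\mathsf H$ be either "G3 or G4" or the weaker statement "G3 or A4". For every $k\ge1$,
$$R_n\big(\mathcal M_{m,k}(\mathsf H)\big)\asymp\frac1{\sqrt n}+\min\Big\{1,\frac{k^{1/2}(k\wedge n)^{1/4}}{n}\Big\}
\asymp\begin{cases}n^{-1/2},&k\le n^{2/3},\\ k^{3/4}/n,&n^{2/3}\le k\le n,\\ k^{1/2}/n^{3/4},&n\le k\le n^{3/2},\\ 1,&k\ge n^{3/2}.\end{cases}$$

For $n\log n\lesssim k\ll n^{3/2}$, a uniformly consistent doubly resilient estimator therefore exists under the graphical formulation, while none exists under the potential outcome formulation. For $k\gtrsim n^{3/2}$, none exists under either.

### 5.1 An Optimal Estimator

We adjust for $U$ in every cell where a pilot sample supplies an outcome. In the remaining cells, we estimate a bound on the bias of the trial. We then move from the trial estimate toward the estimate based on ignorability, by at most that bound. This last step has the form of a limited translation rule (Efron and Morris, 1971), with a limit estimated from covariate imbalance.

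Fix $t$ and an integer $2\le b\le n/6$. Split the units into three folds $I_0,I_1,I_2$ of size $b$ and a main fold $I$ containing the rest.

For a set $Z$ of cells, define two standardized means on $I$. Empty averages are set to zero.

- For $\hat\nu_3(Z)$, average $Y1\{V\in Z\}$ over units with $S=1$ and $T=t$ within each level of $X$. Then average over the empirical distribution of $X$.
- For $\hat\nu_4(Z)$, average $Y1\{V\in Z\}$ over units with $T=t$ within each level of $(X,S)$. Then average over the empirical distribution of $(X,S)$.

We write $\hat\nu_3$ and $\hat\nu_4$ when $Z$ contains all cells.

For a vector $\Phi(V)$ of features and $j=1,2$, define the imbalance statistics
$$A_j=\frac1b\sum_{x:\,N_{jx}\ge2}N_{jx}\,\widehat{\operatorname{Cov}}_{jx}(\Phi(V),S),\qquad \hat D=\max\{\langle A_1,A_2\rangle,0\}.\tag{1}$$
Here $N_{jx}$ counts the units of $I_j$ with $X=x$, and $\widehat{\operatorname{Cov}}_{jx}$ is the unbiased sample covariance among those units.

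**Stage 1.**

1. Let $Z$ be the set of cells containing no unit of $I_0$ with $T=t$.
2. For $v\notin Z$, let $\bar Y_v$ be the mean outcome of units in $I_0\cup I$ with $V=v$ and $T=t$. Set $\hat\psi=\mathbb P_I[\bar Y_V1\{V\notin Z\}]$.
3. Compute (1) with $\Phi(V)=(1\{V=v\})_{v\in Z}$, and set $\hat\rho=\eta^{-1}(k\hat D)^{1/2}$.

**Stage 2.** Let $\Pi$ be the projection onto the interval $[\hat\nu_3(Z)-\hat\rho,\ \hat\nu_3(Z)+\hat\rho]$. Set
$$\hat\nu(t)=\hat\psi+\Pi\big(\hat\nu_4(Z)\big),\qquad\hat\tau=\hat\nu(1)-\hat\nu(0).\tag{2}$$

With $b=\lfloor n/6\rfloor$ and truncation to $[-2,2]$, this estimator attains the rate of Theorem 2 under "G3 or G4". For "G3 or A4", replace $\hat\nu_4(Z)$ in (2) by $\hat\nu_4-\hat\psi$.

The exponent $3/4$ arises as follows. Cells in $Z$ typically have probability $O(1/n)$. For $k\le n$, the noise in $\hat D$ under G3 is thus of order $\sqrt k/n^2$. The noise in $\hat\rho$ is then of order $(k\sqrt k/n^2)^{1/2}=k^{3/4}/n$.

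### 5.2 Efficiency Bound and Asymptotic Variance

Let $\varphi=\varphi_1-\varphi_0$, where
$$\varphi_t=\mu(V,t)-\nu(t)+\frac{1\{T=t\}}{\pi(V,t)}\{Y-\mu(V,t)\}.$$
This is the efficient influence function of Hahn (1998). It remains efficient for an analyst who knows which of G3 and G4 holds. Indeed, the likelihood factors into the laws of $V$, of $(S,T)$ given $V$, and of $Y$ given $(V,T)$. Assumptions B2, G3 and G4 restrict only the middle factor, while $\varphi$ lies in the tangent space of the other two.

**Theorem 3 (Threshold for Efficiency).** Let $m=o(\sqrt n)$, and let $k$ depend on $n$. Estimators satisfying
$$\sup_{P\in\mathcal M_{m,k}(\text{G3 or G4})}\mathbb E_P(\hat\tau-\tau-\mathbb P_n\varphi)^2=o(1/n)\tag{3}$$
exist if and only if $k=o(n^{2/3})$. In that case, (2) satisfies (3) with $b=\lceil n^{2/3}(m^2+k^{3/2})^{1/3}\rceil$.

Below this threshold, not knowing which assumption holds costs nothing to first order. Since $\varphi$ is bounded, (3) and the Berry–Esseen theorem give $\sqrt n(\hat\tau-\tau)/\operatorname{sd}(\varphi)\to\mathcal N(0,1)$, uniformly over laws whose $\operatorname{sd}(\varphi)$ is bounded away from zero.

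## 6. Continuous Confounders

Now let $X$ take at most a fixed number $m$ of values, and let $U$ have any distribution on $[0,1]^d$. For known $\alpha,K>0$, assume that each function $u\mapsto\mu((x,u),t)$ lies in the Hölder ball of smoothness $\alpha$ and radius $K$. That is, its derivatives up to order $\lceil\alpha\rceil-1$ are bounded by $K$, and those of top order are $(\alpha-\lceil\alpha\rceil+1)$-Hölder with constant $K$.

Let $\mathcal C_\alpha(\mathsf H)$ be the set of such laws satisfying B1–B3 and $\mathsf H$. No smoothness is imposed on the propensities.

**Theorem 4 (Smoothness Needed for Double Resilience).** Let $\mathsf H$ be "G3 or G4" or "G3 or A4". With constants depending on $\eta,m,d,\alpha,K$,
$$R_n\big(\mathcal C_\alpha(\mathsf H)\big)\asymp n^{-1/2}+n^{-3\alpha/(2d)},$$
whereas
$$R_n\big(\mathcal C_\alpha(\text{A3 or A4})\big)\gtrsim n^{-1/2}+(n\log n)^{-\alpha/d}.$$

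Root-$n$ estimation under $\mathsf H$ is thus possible exactly when $\alpha\ge d/3$, with no logarithmic loss at the boundary. Under "A3 or A4", it is impossible for every $\alpha<d/2$.

## 7. Conclusion

Recording the confounder removes the identification failure found by Parikh et al., but it does not remove the cost of not knowing which assumption holds. We have determined that cost for discrete confounders, and for smooth outcome regressions under the graphical formulation. The results give analysts a reason to distinguish two claims: that a confounder has no effect on selection, and that its effects average out. When either assumption might fail, only the first kind of claim improves the minimax rate.

Our analysis requires discrete baseline covariates, and B1 makes the two studies comparable in size. Natural extensions include a trial much smaller than the observational study, and baseline adjustment by general machine learning methods.

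## Appendix A. Theoretical Results

### A.1 Setup and Auxiliary Lemmas

Lemmas 1–3 are used for the upper bounds, and Lemma 4 for the lower bounds. For fixed $t$, write $\mu=\mu(V,t)$, $\nu=\nu(t)$ and $1_Z=1\{V\in Z\}$. The population versions of the standardized means are
$$\nu_3(Z)=\mathbb E\big[\mathbb E(Y1_Z\mid X,S=1,T=t)\big],\qquad \nu_4(Z)=\mathbb E\big[\mathbb E(Y1_Z\mid X,S,T=t)\big].$$
By B2, B3 and Bayes' rule,
$$\nu_3(Z)-\mathbb E[\mu1_Z]=\mathbb E[\mu1_Z\,\delta(V)/\bar p(X)].\tag{4}$$
Under G4, $\nu_4(Z)=\mathbb E[\mu1_Z]$ for every $Z$. When $Z$ contains all cells, $\nu_3=\nu$ under A3 and $\nu_4=\nu$ under A4.

**Lemma 1 (Standardization).** For fixed $Z$ and $j=3,4$,
$$\mathbb E\{\hat\nu_j(Z)-\nu_j(Z)\}^2\lesssim \Pr(V\in Z)/n+m^2/n^2.$$

*Proof.* Let $W$ be the stratifying variable, which has at most $2m$ values. Let $Q$ indicate that a unit enters its stratum average, so $\Pr(Q=1\mid W)\ge\eta^2$. Let $o_w$ and $s_w$ be the first and second moments of $Y1_Z$ given $W=w$ and $Q=1$. Then $\mathbb E o_W^2\le\mathbb E s_W\le\eta^{-2}\Pr(V\in Z)$.

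Suppose stratum $w$ has $N_w$ units, of which $M_w$ have $Q=1$, and let $\hat o_w$ be its average. The error equals
$$(\mathbb P_I-\mathbb E)o_W+\frac1{|I|}\sum_wN_w(\hat o_w-o_w)1\{M_w>0\}-\frac1{|I|}\sum_wN_wo_w1\{M_w=0\}.$$
The first term has variance at most $\mathbb E s_W/|I|$. Given all $(W_i,Q_i)$, the summands of the second term are independent and centered. Since $\mathbb E[1\{M_w>0\}/M_w\mid N_w]\le2/\{\eta^2(N_w+1)\}$, that term has second moment $O(\mathbb E s_W/|I|)$. Finally,
$$\mathbb E[N_w^21\{M_w=0\}]\le\sup_NN^2(1-\eta^2)^N\lesssim1,$$
so the third term has $L^2$ norm $O(m/|I|)$. Now use $|I|\ge n/2$. ∎

Put $\omega(x)=1-\{1-\Pr(X=x)\}^{b-1}$. Since $bq(1-q)^{b-1}\le1$ for $q\in[0,1]$,
$$\mathbb E[1-\omega(X)]\le m/b.\tag{5}$$

**Lemma 2 (Estimating Imbalance).** Let $\Phi$ be a fixed, bounded, finite vector of features. Define
$$D=\big\|\mathbb E[\Phi(V)\omega(X)\delta(V)]\big\|^2,\qquad\kappa^2=\mathbb E\big[\langle\Phi(V),\Phi(V')\rangle^2\big],$$
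where $V'$ is an independent copy of $V$. Then $\mathbb E(\hat D^{1/2}-D^{1/2})^2\le6\kappa/b$.

*Proof.* We have $\mathbb E[N_{1x}1\{N_{1x}\ge2\}]=b\Pr(X=x)\omega(x)$. Hence $\bar A:=\mathbb EA_1=\mathbb E[\Phi\omega\delta]$. Let $\Sigma$ be the covariance matrix of $A_1$. Fix a vector $c$, and put $g=\langle c,\Phi(V)\rangle$.

Given the $X_i$, the sample covariance of $g$ and $S$ in a stratum of size $N\ge2$ is a U-statistic with kernel $(g_1-g_2)(S_1-S_2)/2$. Its variance is at most $2/N$ times the second moment of the kernel, and so at most $\mathbb E[g^2\mid X=x]/N$. The expected conditional variance of $\langle c,A_1\rangle$ is therefore at most $\mathbb Eg^2/b$.

The conditional mean is $b^{-1}\sum_xN_{1x}1\{N_{1x}\ge2\}c_x$, where $c_x=\operatorname{Cov}(g,S\mid X=x)$ satisfies $c_x^2\le\mathbb E[g^2\mid X=x]/4$. Deleting unit $i$ changes this mean by at most $2|c_{X_i}|/b$. By the Efron–Stein inequality, its variance is at most $\mathbb Eg^2/b$.

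Thus $\Sigma\preceq(2/b)\mathbb E[\Phi\Phi^\top]$. The Frobenius norm $\sigma$ of $\Sigma$ is consequently at most $2\kappa/b$. Since $A_1$ and $A_2$ are independent and identically distributed,
$$\mathbb E(\hat D-D)^2\le\operatorname{Var}\langle A_1,A_2\rangle=2\bar A^\top\Sigma\bar A+\sigma^2\le2D\sigma+\sigma^2.$$
If $D\le\sigma$, use $(\hat D^{1/2}-D^{1/2})^2\le|\hat D-D|$. Otherwise use $(\hat D^{1/2}-D^{1/2})^2\le(\hat D-D)^2/D$. In both cases the expectation is at most $3\sigma$. ∎

**Lemma 3 (Projection).** Let $\rho,\hat\rho,\epsilon\ge0$, and suppose $|c-\zeta|\le\rho+\epsilon$. Let $\Pi$ project onto $[\hat c-\hat\rho,\hat c+\hat\rho]$. For every $y$,
$$|\Pi(y)-\zeta|\le|\hat c-c|+|\hat\rho-\rho|+\epsilon+\min\{2\rho,|y-\zeta|\}.$$

*Proof.* Let $E$ be the sum of the first three terms on the right. Every point of the interval is within $E+2\rho$ of $\zeta$. Also $|\Pi(\zeta)-\zeta|\le E$ and $|\Pi(y)-\Pi(\zeta)|\le|y-\zeta|$. ∎

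For a finite measure $\Lambda$ on the observation space with total mass $|\Lambda|$, write $P_\Lambda=\Lambda/|\Lambda|$.

**Lemma 4 (Two Mixtures).** Let $n\ge32$. Consider two priors on measures $\Lambda$ with $|\Lambda|\ge2n$, and suppose the following.

- The two mixtures of Poisson processes with intensity $\Lambda$ are within total variation distance $1/4$.
- A functional $F$ satisfies $F(P_\Lambda)\le c$ with probability at least $7/8$ under the first prior, and $F(P_\Lambda)\ge c+\Delta$ with probability at least $7/8$ under the second.

Then every estimator of $F$ based on $n$ observations has worst-case root mean squared error $r\ge\Delta/5$ over these laws.

*Proof.* By Chebyshev's inequality, the process has fewer than $n$ points with probability at most $2/n\le1/16$. Otherwise, $n$ of its points chosen at random form an independent sample from $P_\Lambda$. Apply the estimator to them and compare it with $c+\Delta/2$. The two error probabilities of this test sum to at most $2(1/16+1/8+4r^2/\Delta^2)$. They must sum to at least $3/4$, so $r^2\ge3\Delta^2/64$. ∎

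**Conventions for the lower bounds.** The covariate $X$ is constant, and $Y(0)$ is a fair random sign independent of everything else. Given $(V,S,T)$, the outcome $Y(1)$ is a random sign with mean $\mu(V,1)$. Thus B3 holds, and A3 and A4 reduce to equalities between means of $Y(1)$. We call the two priors *world 3* and *world 4*. Both depend on an amplitude $h\in(0,1/2]$, which equals $1/2$ except in the proof of Theorem 4.

The lower bound $n^{-1/2}$ holds in all our models by Le Cam's two-point method. Use a single cell with $(S,T)$ uniform, and let $\mu(\cdot,1)$ be either $0$ or a small multiple of $n^{-1/2}$. This also settles all cases in which $k$ is bounded by a constant.

### A.2 Proof of Theorem 1

**Upper bound.** We use the following result of Tan and Syrgkanis (2026, Section 6.2). Suppose $V\in\{1,\dots,k\}$, the treatment and outcome are binary, and $\eta\le\Pr(T=1\mid V)\le1-\eta$. Then $\mathbb E[\mu(V,1)-\mu(V,0)]$ can be estimated from $n$ independent observations with mean squared error at most $C_\eta[n^{-1}+\min\{1,k^2/(n\log n)^2\}]$.

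Under B3, this functional equals $\tau$. To apply the result, discard $S$, replace $Y$ by a Bernoulli variable with mean $(1+Y)/2$, and relabel the observed cells by a uniformly random injection into $\{1,\dots,k\}$.

**Lower bound.** We need a sign with a substantial mean that is orthogonal to low powers of a positive random variable.

**Lemma 5 (Matching Moments).** There is an absolute constant $c_0>0$ with the following property. For every integer $L\ge2$ and every $a>0$, there are random variables $\xi\in[2a,aL^2]$ and $\beta\in\{-1,1\}$ such that
$$\mathbb E\beta\ge c_0,\qquad\mathbb E\xi\le a/c_0,\qquad\mathbb E[\beta\xi^i]=0\quad(1\le i\le L).$$

*Proof.* By scaling, take $a=1$. Let $\mathsf T_r$ be the Chebyshev polynomial of degree $r$. By its extremal property, every polynomial $f$ of degree at most $2L$ satisfies
$$|f(0)|\le \mathsf T_{2L}\Big(\frac{L^2+2}{L^2-2}\Big)\sup_{[2,L^2]}|f|\le e^8\sup_{[2,L^2]}|f|.$$
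The Hahn–Banach and Riesz theorems give a signed measure $\gamma$ on $[2,L^2]$ with $\|\gamma\|\le e^8$ and $\int f\,d\gamma=f(0)$ for all such $f$.

The polynomial $q(x)=\{1-\mathsf T_L(1-2x/L^2)\}/(2x)$ has degree $L-1$. It satisfies $q(0)=1$, and $0\le q(x)\le1/x$ on $[2,L^2]$. Hence the measure $\tilde\gamma=q\gamma$ satisfies
$$\int d\tilde\gamma=1,\qquad\int x^i\,d\tilde\gamma=0\ \ (1\le i\le L),\qquad1\le\|\tilde\gamma\|\le e^8,\qquad\int x\,d|\tilde\gamma|\le e^8.$$
Draw $\xi$ from $|\tilde\gamma|/\|\tilde\gamma\|$, and let $\beta$ be the sign of $\tilde\gamma$ at $\xi$. The claims hold with $c_0=e^{-8}$. ∎

*Construction.* Set $L=\lceil2\log n\rceil$ and $a=1/(400L)$. Let $J$ be an integer with $64/c_0^2\le J\le n\log n$, so that $aJ\le n/2$. For $r=1,\dots,J$, draw independent pairs $(\xi_r,\beta_r)$ from Lemma 5 and independent fair signs $\sigma_r$. Put $B=a\sum_r\beta_r$.

There are $J$ hidden pairs of cells and one balancing pair. The two cells of each pair are indexed by $z=\pm1$. In world $j\in\{3,4\}$, the masses that $\Lambda$ gives to the four values of $(S,T)$, and the outcome means, are as follows.

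| Cell | $(1,1)$ | $(1,0)$ | $(0,1)$ | $(0,0)$ | $\mu(v,1)$ |
|---|---|---|---|---|---|
| Hidden $(r,z)$ | $\xi_r$ | $\xi_r$ | $\xi_r$ | $\xi_r+z\sigma_ra$ | $(-1)^jhz\sigma_r\beta_r$ |
| Balancing $z$ | $n$ | $n$ | $n+zB$ | $n$ | $hz$ |

Since $a\le\xi_r/2$ and $|B|\le n/2$, all propensities lie in $[1/3,2/3]$. The trial propensity is $1/2$ in every cell. Thus B1 and B2 hold.

Each of the four groups has total mass $W=2n+2\sum_r\xi_r$. In the order of the table, the means of $Y(1)$ in the four groups are
$$0,\qquad0,\qquad 2hB/W,\qquad(-1)^j\,2hB/W.$$
In world 3, A3 therefore holds exactly and $\tau=0$. In world 4, A4 holds exactly and $\tau=hB/W$.

By the Chebyshev and Markov inequalities, with probability at least $7/8$ we have both $B\ge c_0aJ/2$ and $\sum_r\xi_r\le8n/c_0$. On that event, $\tau\gtrsim hJ/(n\log n)$ in world 4.

*The balancing pair.* Replace $B$ by $\mathbb EB$ in the masses of this pair. Given the prior variables, the Kullback–Leibler divergence between the original and modified Poisson processes is at most $4(B-\mathbb EB)^2/n$. Its expectation is at most $4a^2J/n\le2a$. By Pinsker's inequality, each mixture changes by at most $\sqrt a$ in total variation. After the replacement, all pairs are independent, and the balancing pair has the same law in both worlds.

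*A hidden pair.* Condition on $\sigma_r$ and drop the index $r$. The data are a vector $N$ of 16 counts, one for each value of $(z,S,T,Y)$, with total $|N|$. Given $(\xi,\beta)$, the probability of $N$ in world $j$ is
$$G_N\big((-1)^j\beta\big)\,e^{-8\xi}\prod_{i=1}^{16}\frac{\lambda_i(\xi)^{N_i}}{N_i!}.$$
Each $\lambda_i(\xi)$ equals $\xi/2$ or $(\xi\pm a)/2$, and it equals $\xi/2$ when $T=1$. The factor $G_N(u)\in[0,2^{|N|}]$ is the product of $1+Yhz\sigma u$ over the treated observations. The difference between the probabilities of $N$ in the two worlds is therefore
$$\{G_N(1)-G_N(-1)\}\sum_{l\ge0}\mathbb E\Big[\beta\,\frac{(-8\xi)^l}{l!}\prod_i\frac{\lambda_i(\xi)^{N_i}}{N_i!}\Big].$$

If there is no treated observation, the first factor is zero. Otherwise, the polynomial multiplying $\beta$ vanishes at $\xi=0$ and has degree $l+|N|$. By Lemma 5, all terms with $l+|N|\le L$ vanish.

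Both $\xi$ and $\lambda_i(\xi)$ are at most $aL^2=L/400$. By the multinomial theorem, the absolute differences sum over $N$ to at most
$$\sum_{i>L}\frac{\{(8+2\cdot16)L/400\}^i}{i!}\le\sum_{i>L}(e/10)^i\le3^{-L}\le n^{-2}.$$

The two original mixtures are thus within $2\sqrt a+Jn^{-2}\le1/4$ in total variation for large $n$. Lemma 4 shows that the minimax error over these laws is
$$\gtrsim hJ/(n\log n).\tag{6}$$
The construction uses $2J+2$ cells. Taking $J=\lfloor\min\{(k-2)/2,\ n\log n\}\rfloor$ completes the proof. ∎

### A.3 Proof of Theorem 2

Since G4 implies A4, the lower bound is needed only under "G3 or G4".

#### A.3.1 Upper Bound

We keep $b$ general, for use in Theorem 3. Define
$$r_b^2=\frac b{n^2}+\frac{m^2+k(k\wedge b)^{1/2}}{b^2}.$$
Sums over $v$ range over the support of $V$. Write
$$f(Z)=\sum_{v\in Z}f_v,\qquad\zeta=\sum_{v\in Z}f_v\mu(v,t),\qquad\psi=\nu-\zeta.$$
Since $\pi(v,t)\ge\eta$, we have $\Pr(v\in Z)\le e^{-\eta bf_v}$. It follows that
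$$\mathbb Ef(Z)\lesssim\frac kb,\qquad\mathbb E\sum_{v\in Z}f_v^2\lesssim\min\Big\{\frac k{b^2},\frac1b\Big\}=\frac{k\wedge b}{b^2}.\tag{7}$$

**Step 1: cells outside $Z$.** We show that
$$\mathbb E(\hat\psi-\psi-\mathbb P_n\varphi_t)^2\lesssim r_b^2.\tag{8}$$
Let $N_v$ count the units of $I$ in cell $v$. Let $M_v^0$ and $M_v^1$ count the units with $V=v$ and $T=t$ in $I_0$ and in $I$, respectively. Put $M_v=M_v^0+M_v^1$ and $\pi_v=\pi(v,t)$. Direct substitution gives
$$\hat\psi-\psi-\mathbb P_I\varphi_t=-\{\mathbb P_I(\mu1_Z)-\zeta\}+\frac1{|I|}\sum_{i\in I_0\cup I:\,T_i=t}w_i\{Y_i-\mu(V_i,t)\},$$
where a unit in cell $v$ has weight
$$w_i=1\{v\notin Z\}\frac{N_v}{M_v}-\frac{1\{i\in I\}}{\pi_v}.$$
The first term has second moment at most $\mathbb Ef(Z)/|I|$. Given all $(V_i,S_i,T_i)$, the residuals are independent and centered, with variances at most one. The second term therefore has second moment at most $\mathbb E\sum_iw_i^2/|I|^2$.

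A cell $v\in Z$ contributes at most $N_v/\eta^2$ to $\sum_iw_i^2$. A cell $v\notin Z$ has $M_v^0\ge1$, and it contributes at most
$$\frac{2(\pi_vN_v-M_v)^2}{\pi_v^2M_v}+\frac{2M_v^0}{\pi_v^2}\lesssim\frac{(\pi_vN_v-M_v^1)^2}{1+M_v^1}+M_v^0.$$
For $M\sim\operatorname{Bin}(N,\pi)$ and $M'\sim\operatorname{Bin}(N+1,\pi)$, shifting the binomial sum gives
$$\mathbb E\frac{(M-N\pi)^2}{1+M}\le\frac{\mathbb E(M'-1-N\pi)^2}{(N+1)\pi}\le1+\frac1\pi.$$
Hence $\mathbb E\sum_iw_i^2\lesssim n\mathbb Ef(Z)+k+b$. By (7), both terms have second moment $O(b/n^2+k/b^2)$. Finally,
$$\mathbb E(\mathbb P_I\varphi_t-\mathbb P_n\varphi_t)^2=\operatorname{Var}(\varphi_t)\big(|I|^{-1}-n^{-1}\big)\lesssim b/n^2.$$
This proves (8).

**Step 2: cells in $Z$.** Condition on $I_0$. For the features of Stage 1, the quantities of Lemma 2 are
$$D=\sum_{v=(x,u)\in Z}\{f_v\omega(x)\delta(v)\}^2,\qquad\kappa^2=\sum_{v\in Z}f_v^2.$$
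Put $\rho=\eta^{-1}(kD)^{1/2}$. By (4), (5) and the Cauchy–Schwarz inequality,
$$|\nu_3(Z)-\zeta|\le\rho+\frac m{\eta b}.$$
Apply Lemmas 1 and 2, and then average over $I_0$ using (7) and Jensen's inequality. This gives
$$\mathbb E\{\hat\nu_j(Z)-\nu_j(Z)\}^2\lesssim r_b^2\quad(j=3,4),\qquad\mathbb E(\hat\rho-\rho)^2\lesssim\frac{k\,\mathbb E\kappa}b\lesssim r_b^2.$$
By Lemma 3, every random variable $y$ satisfies
$$\mathbb E\{\Pi(y)-\zeta\}^2\lesssim r_b^2+\mathbb E\min\{\rho^2,(y-\zeta)^2\}.\tag{9}$$

**Step 3: using the assumptions.** Under G3 we have $\rho=0$. Under G4 we have $\nu_4(Z)=\zeta$. Taking $y=\hat\nu_4(Z)$ in (9) and using (8) gives
$$\mathbb E\{\hat\nu(t)-\nu(t)-\mathbb P_n\varphi_t\}^2\lesssim r_b^2\qquad\text{under G3 or G4}.\tag{10}$$

For "G3 or A4", take $y=\hat\nu_4-\hat\psi$ instead. The G3 case is unchanged. Under A4, we have $y-\zeta=(\hat\nu_4-\nu_4)-(\hat\psi-\psi)$, which has second moment $O(1/n+r_b^2)$ by Lemma 1 and (8).

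In both models, the mean squared error is thus $O(1/n+r_b^2)$. With $b=\lfloor n/6\rfloor$ and $m\le\sqrt n$, this is $O(1/n+k(k\wedge n)^{1/2}/n^2)$. Truncation to $[-2,2]$ gives the minimum with one.

#### A.3.2 Lower Bound

We use three kinds of cells, each with trial propensity $1/2$. Here $\sigma=\pm1$.

| Cell | $p(v)$ | $e(v,1,0)$ | $\mu(v,1)$ |
|---|---|---|---|
| Neutral | $1/2$ | $1/2$ | $0$ |
| Sign $\sigma$, world 3 | $1/2$ | $1/2+\sigma/4$ | $h\sigma/2$ |
| Sign $\sigma$, world 4 | $1/2-\sigma/8$ | $1/2$ | $h(\sigma/2+1/8)$ |

Assumptions B1–B3 hold. Also G3 holds in world 3, and G4 holds in world 4.

Draw one observation from a signed cell whose sign is fair. In both worlds, $(S,T)$ is uniform, control outcomes are fair signs, and
$$\mathbb E[STY]=0,\qquad\mathbb E[(1-S)TY]=h/16.\tag{11}$$
A single observation therefore has the same law in both worlds. However, the mean of $Y(1)$ is $0$ in world 3 and $h/8$ in world 4.

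Let $J$ be an integer with $64\le J\le n^{3/2}$. For a small absolute constant $c\in(0,1]$, set
$$q=\frac{J\wedge n}{2J},\qquad\lambda=c\,\frac{(J\wedge n)^{1/4}}{J^{1/2}}.$$
The measure $\Lambda$ has one neutral cell of mass $2n$ and $J$ independent pairs of cells. With probability $q$, a pair consists of two neutral cells of mass $1/2$ each. Otherwise, it consists of two signed cells of mass $\lambda/2$ each, with opposite signs in random order.

*Indistinguishability.* The data from one pair form a list $o$ of $N$ observations, each with 16 possible values. The probability of this list in world $j$ is
$$q\,\frac{e^{-1}16^{-N}}{N!}+(1-q)\frac{e^{-\lambda}\lambda^N}{N!}\,P_{j,N}(o),$$
where $P_{j,N}$ is a probability mass function. By (11), $P_{3,N}=P_{4,N}$ for $N\le1$. Keeping only the neutral term in the denominator, the $\chi^2$ divergence for one pair is at most
$$\frac{2e}q\sum_{N\ge2}\frac{(16\lambda^2)^N}{N!}\le\frac{C\lambda^4}q=\frac{2Cc^4}J,$$
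where $C$ is absolute. For all the data, the divergence is at most $\exp(2Cc^4)-1$. The total variation distance is thus at most $1/4$ when $c$ is small.

*Separation.* Let $w$ be the total probability of the signed cells under $P_\Lambda$. Then $\tau=0$ in world 3 and $\tau=hw/8$ in world 4.

By the Markov and Chebyshev inequalities, with probability at least $7/8$ there are at most $8n$ neutral pairs and at least $J/4$ signed pairs. Since $\lambda J\le n$, on this event $|\Lambda|\le11n$ and
$$w\ge\lambda J/(44n).\tag{12}$$
Lemma 4 shows that the minimax error over these laws is
$$\gtrsim hJ^{1/2}(J\wedge n)^{1/4}/n.\tag{13}$$
The construction uses $2J+1$ cells. Taking $J=\lfloor\min\{(k-1)/2,\ n^{3/2}\}\rfloor$ completes the proof. ∎

### A.4 Proof of Theorem 3

**Sufficiency.** Put $\epsilon_n=(m^2+k^{3/2})/n$, which tends to zero. The stated fold size is $b=\lceil n\epsilon_n^{1/3}\rceil$, so $2\le b\le n/6$ for large $n$. We then have $r_b^2\lesssim\epsilon_n^{1/3}/n$, and (3) follows from (10).

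**Necessity.** Suppose that (3) holds and that $k/n^{2/3}$ is bounded away from zero along a subsequence. Along that subsequence, use the priors of Section A.3.2 with $J\asymp n^{2/3}$ and $2J+1\le k$. Every law in their support has $w\le\lambda J/(2n)\lesssim n^{-1/2}$.

Let $\varphi_*=2(2T-1)Y$, which is a known function of the data. The function $\varphi+\tau-\varphi_*$ is bounded and vanishes on neutral cells. Hence $\operatorname{Var}(\varphi-\varphi_*)\lesssim w\to0$.

Define $F(P)=\tau-\mathbb E_P\varphi_*$. Then
$$\hat\tau-\mathbb P_n\varphi_*-F(P)=(\hat\tau-\tau-\mathbb P_n\varphi)+(\mathbb P_n-\mathbb E_P)(\varphi-\varphi_*).$$
So $F$ can be estimated with root mean squared error $o(n^{-1/2})$, uniformly over these laws.

By (11), $\mathbb E_P\varphi_*=hw/8$ in both worlds. Thus $F=-hw/8$ in world 3 and $F=0$ in world 4. By (12), $w\gtrsim n^{-1/2}$ with probability at least $7/8$. This contradicts Lemma 4. ∎

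### A.5 Proof of Theorem 4

Constants in this section may depend on $\eta,m,d,\alpha,K$.

**Lower bounds.** Place the at most $2J+2$ cells of either construction at grid points of $[0,1]^d$ with spacing of order $J^{-1/d}$. Extend $\mu(\cdot,1)$ by smooth bumps with disjoint supports around these points. The extension has Hölder norm $O(hJ^{\alpha/d})$. It therefore lies in the Hölder ball when $h$ is a small multiple of $J^{-\alpha/d}$.

With $J=\lfloor n^{3/2}\rfloor$, (13) gives the bound $n^{-3\alpha/(2d)}$ under "G3 or G4". With $J=\lfloor n\log n\rfloor$, (6) gives the bound $(n\log n)^{-\alpha/d}$ under "A3 or A4".

**Upper bound.** It suffices to treat "G3 or A4". Take $b=\lfloor n/6\rfloor$ and $k_\ell=2^{\ell d}$. Let $L$ be the least integer with $k_L\ge n^{3/2}$. Define
$$a_\ell=2^{-\ell\alpha}\frac{(k_\ell+n)^{1/2}}{(k_\ell\wedge n)^{1/4}},\qquad H=\sum_{\ell=0}^L2^{-\ell\alpha}(k_\ell+n)^{1/2}(k_\ell\wedge n)^{1/4}.$$

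A *block* at level $\ell$ is the product of a value of $X$ and a dyadic cube of side $2^{-\ell}$. For a block $B$, let $f_B$ be its probability and $N_B$ its count in $I_0$. For each block at each level $0\le\ell\le L$, take all monomials of degree less than $\alpha$ in the coordinates of the cube rescaled to $[0,1]^d$. Set them to zero outside $B$, and multiply them by $\{a_\ell/(1+N_B)\}^{1/2}$. These functions form the feature vector $\Phi$.

*Bias of the trial estimate.* Let $g(v)=\mu(v,t)/\bar p(x)$. Let $g_\ell$ be its piecewise Taylor polynomial of degree $\lceil\alpha\rceil-1$ on the blocks of level $\ell$, and set $g_{-1}=0$. Then $\|g-g_\ell\|_\infty\lesssim2^{-\ell\alpha}$.

On each block of level $\ell$, the difference $g_\ell-g_{\ell-1}$ is a polynomial of size $O(2^{-\ell\alpha})$. By equivalence of norms, its coefficients in the rescaled monomials are also $O(2^{-\ell\alpha})$. Since $\sum_B(1+N_B)\le mk_\ell+n$ at level $\ell$, we can write $g_L=\langle c,\Phi\rangle$ with
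$$\|c\|^2\le C_*\sum_{\ell=0}^L2^{-2\ell\alpha}(k_\ell+n)/a_\ell=C_*H.$$
Here $C_*$ depends only on the known parameters of the model.

Given $I_0$, define $D$ as in Lemma 2 and put $\rho=(C_*HD)^{1/2}$. By (4),
$$\nu_3-\nu=\mathbb E[g_L\omega\delta]+\mathbb E[(g-g_L)\omega\delta]+\mathbb E[g(1-\omega)\delta].$$
The Cauchy–Schwarz inequality and (5) then give
$$|\nu_3-\nu|\le\rho+O(2^{-L\alpha}+1/n).\tag{14}$$

*Estimating $\rho$.* Put $\hat\rho=(C_*H\hat D)^{1/2}$. Since $N_B$ is binomial,
$$\mathbb E\frac{f_B^2}{(1+N_B)^2}\le\min\Big\{f_B^2,\frac2{b^2}\Big\}\le\frac{\sqrt2\,f_B}{b}.$$
The sum of the left side over the blocks of level $\ell$ is therefore $O((k_\ell\wedge n)/n^2)$.

Blocks at the same level are disjoint. The triangle inequality across levels, followed by Jensen's inequality, gives
$$\mathbb E\kappa\lesssim\sum_{\ell=0}^La_\ell\Big\{\mathbb E\sum_{B\text{ at level }\ell}\frac{f_B^2}{(1+N_B)^2}\Big\}^{1/2}\lesssim\sum_{\ell=0}^L\frac{a_\ell(k_\ell\wedge n)^{1/2}}n=\frac Hn.$$
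By Lemma 2, $\mathbb E(\hat\rho-\rho)^2\lesssim H^2/n^2$.

*The estimator.* Estimate $\nu(t)$ by projecting $\hat\nu_4$ onto $[\hat\nu_3-\hat\rho,\hat\nu_3+\hat\rho]$. Under G3 we have $\rho=0$, and under A4 we have $\nu_4=\nu$. By (14) and Lemmas 1 and 3, the root mean squared error is
$$O\big(n^{-1/2}+2^{-L\alpha}+H/n\big).$$

Let $s=\min\{\alpha/d,1/3\}$. Then $2^{-\ell\alpha}\le k_\ell^{-s}$, and in particular $2^{-L\alpha}\le n^{-3s/2}$. Also,
$$H\lesssim n^{1/2}\sum_{\ell:\,k_\ell\le n}k_\ell^{1/3-s}k_\ell^{-1/12}+n^{1/4}\sum_{\ell\le L}k_\ell^{1/2-s}\lesssim n^{5/6-s}+n^{1-3s/2}\lesssim n^{1-3s/2},$$
where the last step uses $s\le1/3$. The error is therefore of order at most
$$n^{-3s/2}=\max\{n^{-1/2},\ n^{-3\alpha/(2d)}\}.$$
Taking the difference of the estimators for $t=1$ and $t=0$ completes the proof. ∎
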